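# Failure of the generalized multi-bang principle for the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized multi-bang principle says that the solution of a convexified discrete-valued tracking problem takes an allowed value at almost every point where the state misses the target. It is known for elliptic equations. We prove that, for distributed control of the constant-coefficient wave equation, it holds for all square integrable targets if and only if the space dimension is one. In higher dimensions, every admissible control agrees outside a set of arbitrarily small measure with the optimal control for some target that stays almost everywhere at least a prescribed distance from the optimal state. This includes the classical bang-bang problem. On a rectangle the principle fails even for continuous targets, whereas it always holds for targets with one integrable time derivative. The cause is a Lusin-type theorem: in two or more space dimensions, a continuous function of finite energy can vanish on a set of almost full measure on which its continuous d'Alembertian takes arbitrarily prescribed values. The proof superposes narrow beams over a Nikodym-type family of triangles.

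## 1. Introduction

We study the problem

$$
\begin{cases}
\displaystyle\min_{u,y}\ \frac12\|y-z\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{L^2(Q)}^2+\beta\,\big|\{u\notin\{u_1,\dots,u_d\}\}\big|\\[2mm]
\text{s.t.}\quad \Box y=u,\quad y|_{\partial\Omega}=0,\quad y(0)=\partial_ty(0)=0,\quad u_1\le u\le u_d .
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded domain, $Q=(0,T)\times\Omega$, $\Box=\partial_t^2-\Delta$, and $z\in L^2(Q)$. The control states $u_1<\dots<u_d$, $d\ge2$, are given. Throughout,

$$
\alpha\ge0,\qquad \beta>\frac\alpha8\max_i(u_{i+1}-u_i)^2 .\tag{1.2}
$$

This is the multi-bang problem of Clason and Kunisch [1], with the wave operator in place of an elliptic one. Their method amounts to replacing the control cost by its convex envelope. The resulting problem has a unique solution $(\bar u,\bar y)$, and the central question is whether $\bar u$ takes only the values $u_i$. For elliptic operators, [1, Proposition 2.3] answers it by the *generalized multi-bang principle*:

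$$
\text{at almost every point,}\quad \bar u\in\{u_1,\dots,u_d\}\quad\text{or}\quad \bar y=z. \tag{1.3}
$$

For $d=2$ and $\alpha=0$, the convexified problem is the standard tracking problem with box constraints, and (1.3) is the generalized bang-bang principle.

Principles of this kind appear in work of Tröltzsch [2] and of Bergounioux and Tröltzsch [3]. The proof in [1] uses Stampacchia's lemma [4, Lemma II.A.4], by which the derivatives of a Sobolev function vanish almost everywhere on its level sets. It needs two integrable derivatives of the adjoint state. For the Laplacian, Ambrosio, Ponce and Rodiac [5] obtained a level set property even when $\Delta p$ is only a measure. For waves, it is known that norm-minimal exact boundary controls need not be bang-bang [6]. That result concerns terminal constraints and does not decide (1.3). The adjoint state of (1.1) has finite energy but in general no second derivatives. To our knowledge, it has not been determined whether the d'Alembertian of such a function must vanish on its level sets.

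We show that it must if $n=1$ and need not if $n\ge2$. For $n\ge2$ and any measurable $f$, there is a continuous $p$ of finite energy, with $\Box p$ continuous, such that

$$p=0\quad\text{and}\quad\Box p=f$$

outside a set of arbitrarily small measure (Theorem 2.4). As a consequence, the inequality $|\bar y-z|\ge M>0$ almost everywhere places no restriction on $\bar u$ outside a small set, and it does not ensure that (1.1) has a solution (Theorem 2.5). We also determine which real homogeneous second order operators with constant coefficients have the level set property (Corollary 2.6).

The construction starts from a simple observation. A rapidly oscillating function of mean zero can equal $1$ outside a small set. In the same way, a slowly varying wave can coincide, outside thin characteristic sheets, with a wave containing only high frequencies, and the latter can be confined to a narrow beam. This lets us correct a solution of $\Box p=1$ separately on many thin triangles. Each beam continues beyond its triangle, however, and stopping it there would require a large source. We choose the triangles so that all these continuations lie in one set of small measure. The beams can then be absorbed far away, by uniformly small sources.

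Several ideas are borrowed. The form of Theorem 2.4 follows Alberti's Lusin theorem for gradients [7]. Bourgain and Wolff [8] used successive corrections to force vanishing on sets of positive measure. Our triangles are a quantitative variant of Nikodym's construction [9], and placing wave packets on Besicovitch-type configurations is Fefferman's idea [10]. The series (3.2) is of the kind used for motion planning in [11].

Section 2 contains the main results and derives their consequences for (1.1). Section 3 constructs the beam for one triangle. Section 4 superposes the beams and proves Theorem 2.4.

## 2. Optimality system

### 2.1. Convexification and existence

Let $S:L^2(Q)\to L^2(Q)$ be the map $u\mapsto y$. It is compact and injective. Its adjoint $p=S^*f$ is the finite energy solution of $\Box p=f$ with zero boundary and terminal data.

Let $g$ be the pointwise control cost in (1.1), set to $+\infty$ outside $[u_1,u_d]$. Let $\hat g$ be its piecewise affine interpolant at the $u_i$, again $+\infty$ outside $[u_1,u_d]$. By (1.2),

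$$g(v)-\hat g(v)=\beta-\tfrac\alpha2(v-u_i)(u_{i+1}-v)>0\qquad(u_i<v<u_{i+1}),$$

so $\hat g$ is the convex envelope of $g$. Its slopes are $c_i=\frac\alpha2(u_i+u_{i+1})$. Hence

$$
[u_i,u_{i+1}]\subset\partial g^*(c_i),\qquad \partial g^*(q)\subset\{u_1,\dots,u_d\}\quad\text{for } q\notin\{c_1,\dots,c_{d-1}\}.\tag{2.1}
$$

The primal-dual system of [1] reads

$$
\bar y=S\bar u,\qquad \bar p=S^*(z-\bar y),\qquad \bar u\in\partial g^*(\bar p)\quad\text{a.e.}\tag{2.2}
$$

**Proposition 2.1.** *System (2.2) has a unique solution. Problem (1.1) has a minimizer if and only if $\bar u\in\{u_1,\dots,u_d\}$ almost everywhere, and the minimizer is then $\bar u$.*

*Proof.* System (2.2) characterizes the minimizers of $\hat J(u)=\frac12\|Su-z\|^2+\int_Q\hat g(u)$. This functional is strictly convex and lower semicontinuous with bounded domain, so it has exactly one minimizer.

On each set $\{u_i<\bar u<u_{i+1}\}$, approximate $\bar u$ weakly by functions with values in $\{u_i,u_{i+1}\}$. Since $S$ is compact and $\hat g$ is affine on $[u_i,u_{i+1}]$, the infimum in (1.1) equals $\hat J(\bar u)$. It can only be attained at $\bar u$, and this happens exactly when $g(\bar u)=\hat g(\bar u)$ almost everywhere. ∎

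### 2.2. Cases in which the principle holds

By (2.1), the principle holds whenever $\Box\bar p=0$ almost everywhere on each level set of $\bar p$. The following elementary facts put the counterexample in context; we claim no novelty for them. Part (a) shows that a lack of second derivatives does no harm in the elliptic case.

**Lemma 2.2.** *In each of the following cases, $f=0$ almost everywhere on every level set of $p$.*

(a) *$p\in H^1_{loc}$ and $-\operatorname{div}(a\nabla p)=f\in L^2_{loc}$, where $a$ is bounded, measurable and uniformly elliptic.*

(b) *$p\in L^2_{loc}$ and $\partial_1\partial_2p=f\in L^2_{loc}$.*

*Proof.* It suffices to consider $E=\{p=0\}$.

(a) Let $x_0$ be a density point of $E$ and an $L^2$-Lebesgue point of $f$. Put $p_r(x)=r^{-2}p(x_0+rx)$ and $\Phi(r)=\|p_r\|_{L^2(B_1)}$. For small $r$, Caccioppoli's inequality gives
$$\|\nabla p_r\|_{L^2(B_1)}^2\le C\big(\Phi(2r)^2+\Phi(2r)\big).$$
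Since $|B_1\cap\{p_r\ne0\}|\to0$, the Hölder and Sobolev inequalities give $\Phi(r)\le o(1)(\Phi(2r)+1)$. Along dyadic radii we obtain $\Phi(r)\to0$, and then $\nabla p_r\to0$ in $L^2(B_1)$. Thus $f(x_0+r\,\cdot)\to0$ in distributions, and $f(x_0)=0$.

(b) The quotient
$$r^{-2}\big(p(x+re_1+re_2)-p(x+re_1)-p(x+re_2)+p(x)\big)$$
is the mean of $f$ over a square, so it tends to $f$ in $L^2_{loc}$. It vanishes when all four points lie in $E$. The indicator of the set of such $x$ tends to $1_E$ in $L^2_{loc}$. ∎

**Proposition 2.3.** *The principle (1.3) holds if $n=1$. It holds for every $n$ if $z\in W^{1,1}(0,T;L^2(\Omega))$.*

*Proof.* For $n=1$, apply Lemma 2.2(b) in characteristic coordinates. In the second case $z-\bar y\in W^{1,1}(0,T;L^2)$. Semigroup regularity [12, Section 4.1] gives $\bar p\in C^2([0,T];L^2)\cap C^1([0,T];H_0^1)$ with $\Delta\bar p\in C([0,T];L^2)$. Hence $\bar p\in H^2_{loc}(Q)$, and Stampacchia's lemma applies twice. ∎

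### 2.3. Structure of solution in higher dimensions

For a bounded open set $O\subset\mathbb R^{1+n}$, let $X(O)$ be the completion of $C_c^\infty(O)$ in the norm
$$\|p\|_X=\|p\|_\infty+\|\Box p\|_\infty .$$
For $p\in X(O)$, both $p$ and $\Box p$ are continuous on $\overline O$. The energy inequality gives $X(O)\subset H_0^1(O)$. For $p\in X(Q)$ we have $p=S^*\Box p$, because this holds on $C_c^\infty(Q)$.

**Theorem 2.4.** *Let $n\ge2$, let $O\subset\mathbb R^{1+n}$ be bounded and open, let $f:O\to\mathbb R$ be measurable, and let $\varepsilon>0$. There exist $p\in X(O)$ and a compact set $E\subset O$ with $|O\setminus E|<\varepsilon$ such that*
$$p=0\quad\text{and}\quad\Box p=f\quad\text{on }E .$$

The proof occupies Sections 3 and 4. We first draw the consequences.

**Theorem 2.5.** *Let $n\ge2$, let $v:Q\to[u_1,u_d]$ be measurable, and let $M,\varepsilon>0$. There exist $z\in L^2(Q)$ and a compact set $E\subset Q$ with $|Q\setminus E|<\varepsilon$ such that the solution of (2.2) satisfies*
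$$\bar u=v\quad\text{and}\quad z-\bar y=M\quad\text{a.e. on }E .$$
*In addition, either one of the following can be arranged.*

(a) *$z-\bar y$ is continuous on $\overline Q$.*

(b) *$z-\bar y$ is bounded, and $|z-\bar y|\ge M$ almost everywhere in $Q$.*

*In particular, there are targets with $\bar y\neq z$ almost everywhere for which (1.3) fails and (1.1) has no minimizer.*

*Proof.* Choose disjoint compact sets $E_i\subset\{u_i\le v\le u_{i+1}\}$ that cover $Q$ up to measure $\varepsilon/2$. Take a function in $C_c^\infty(Q)$ that equals $c_i$ near $E_i$ for each $i$. Add the function given by Theorem 2.4 for $f=M$ and $\varepsilon/2$. This yields $p_0\in X(Q)$ and a compact $E\subset\bigcup E_i$ with $|Q\setminus E|<\varepsilon$ and
$$p_0=c_i,\qquad\Box p_0=M\qquad\text{on }E\cap E_i .$$

For (a), put $\bar p=p_0$. Define $\bar u=v$ on $E$ and $\bar u=\min\partial g^*(\bar p)$ elsewhere. Set $\bar y=S\bar u$ and $z=\bar y+\Box\bar p$. By (2.1), this triple solves (2.2).

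For (b), we first modify $p_0$ away from $E$. Fix $b\in C_c^\infty((0,1)^{1+n})$ with $\Box b=2M$ on at least half of the cube. Given $p_k\in X(Q)$, the set $N_k=\{|\Box p_k|<M\}\subset Q$ is open. Choose finitely many disjoint cubes in $N_k$ that cover half of its measure. On each cube, with corner $x_0$ and side $r$, add $r^2b((\cdot-x_0)/r)$ to $p_k$. Call the result $p_{k+1}$. Then
$$N_{k+1}\subset N_k,\qquad |N_{k+1}|\le\tfrac34|N_k|,\qquad \|\Box p_{k+1}\|_\infty\le\max\{\|\Box p_k\|_\infty,\ M+\|\Box b\|_\infty\}.$$
So $\Box p_k$ converges boundedly almost everywhere to a function of modulus at least $M$. Hence $p_k=S^*\Box p_k$ converges in $L^2(Q)$ to some $\bar p=S^*\Box\bar p$. Since $N_0\cap E=\emptyset$, nothing has changed on $E$. Now define $\bar u,\bar y,z$ as before.

For the last assertion, take $v=\frac12(u_1+u_2)$ and $\varepsilon<|Q|$, and use Proposition 2.1. ∎

**Remark 1.** Let $\Omega$ be a rectangular box. By odd reflection, $\bar y$ is the convolution of a bounded function with the forward fundamental solution. For $n=3$ this is a locally finite measure, so the targets in Theorem 2.5 are bounded. For $n=2$ it is a locally integrable function, so the targets are bounded and the one in (a) is continuous.

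**Corollary 2.6.** *Let $A=\sum a_{ij}\partial_i\partial_j$ with a constant real symmetric matrix $(a_{ij})$. The following are equivalent.*

(i) *Whenever $p\in H^1_{loc}$ and $Ap\in L^2_{loc}$, we have $Ap=0$ almost everywhere on each level set of $p$.*

(ii) *The matrix is semidefinite or has rank two.*

*Proof.* Use a linear change of variables. In the semidefinite case, $\pm A$ is the Laplacian in some of the variables, and Lemma 2.2(a) applies on almost every slice. An indefinite matrix of rank two is covered by Lemma 2.2(b). In all other cases, $\pm A$ acts as $\partial_1^2-\partial_2^2-\partial_3^2$ on functions of three of the variables, and Theorem 2.4 contradicts (i). ∎

## 3. A beam adapted to a triangle

Until Section 4.4 we take $n=2$ and use the coordinates
$$\theta=\frac{t-x_1}{\sqrt2},\qquad s=\frac{t+x_1}{\sqrt2},\qquad \xi=x_2,\qquad\text{so that}\quad \Box=2\partial_\theta\partial_s-\partial_\xi^2 .$$
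Functions of $(s,\xi)$ are regarded as independent of $\theta$. The reference triangle
$$\hat K=\{(s,\xi):0<s<1,\ |\xi|<s\}$$
has area one.

**Lemma 3.1.** *There are absolute constants $C_0,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $10\delta\le\eta\le\frac14$, and put*
$$\Gamma=\exp\big(C_0\eta^{-1/2}\log^2\delta\big),\qquad\lambda=2\pi\delta^{10}.$$
*Let $h$ be a real linear combination of $1,s,s^2,\xi,s\xi$ with coefficients in $[-1,1]$. Then there are real functions $w\in C^\infty(\mathbb R^3)$ and $\psi\in C_c^\infty(\hat K)$ and a measurable set $B\subset\mathbb R^3$, with $w$ and $B$ being $\lambda$-periodic in $\theta$, such that:*

(a) *$w=0$ where $|\xi|\ge|s|+4\delta$;*

(b) *$w+\psi=h1_{\hat K}$ on $\{\eta\le s\le1\}\setminus B$, and one period of $B$ has measure at most $C_0\delta\lambda$;*

(c) *$|\Box w|\le e^{-1/\delta}$ and $\|\psi\|_{C^2}\le\delta$;*

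(d) *$\|w\|_{C^2}\le\Gamma$, and $|\partial_\theta w|\le\Gamma|s|^{-1/2}$ for $|s|\ge1$.*

*Proof.* Let $N=\lceil1/\delta\rceil$ and $D=\lceil C_1\eta^{-1/2}\log(1/\delta)\rceil$, where the absolute constant $C_1$ is chosen in Step 1. Then $D/N\to0$ as $\delta\to0$, uniformly in $\eta$. Within this proof, $\Gamma$ stands for $\delta^{-CD}$ with an absolute constant $C$ that may increase from line to line. Put
$$R=\{\eta/2\le s\le1,\ |\xi|\le s-2\delta\}.$$

*Step 1: polynomial approximation.* Write $h=h_0(s)+h_1(s)\xi$, and consider the functions $\tau^{-1/2}h_0(1/\tau)$ and $\tau^{-3/2}h_1(1/\tau)$ on $[1,2/\eta]$. They are analytic and bounded by an absolute constant in the ellipse with foci $1$ and $2/\eta$ and left vertex $\frac12$. The Bernstein parameter of this ellipse is at least $1+\sqrt\eta$. So their $m$-th Chebyshev coefficients are at most $C(1+\sqrt\eta)^{-m}$ in modulus [13, Theorem 8.1].

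Let $P_0,P_1$ be the Chebyshev sums of degree $D$. The $m$-th Chebyshev polynomial has $C^2$ norm $O(m^4)$. For suitable $C_1$, both errors are therefore at most $\delta^{12}$ in $C^2[1,2/\eta]$. The function
$$\tilde h=s^{-1/2}\big(P_0(1/s)+P_1(1/s)\,\xi/s\big)$$
then satisfies
$$\|h-\tilde h\|_{C^2(R)}\le C\eta^{-6}\delta^{12}\le C\delta^6 .\tag{3.1}$$
Moreover $|P_i|\le C^D$ within complex distance one of $[0,2/\eta]$. By Cauchy's estimates, all derivatives of $P_i$ are bounded by $\Gamma$ on $[0,2/\eta]$.

*Step 2: removal of low frequencies.* Fix a Gevrey function $0\le\phi\in C_c^\infty(-\frac12,\frac12)$ with $\int\phi=1$ and $|\phi^{(m)}|\le C^{m+1}m^{2m}$; see [14, Section 1.3]. Put
$$\sigma(\theta)=1-\frac1\delta\sum_{\nu\in\mathbb Z}\phi\Big(\frac{\theta-\nu\lambda}{\delta\lambda}\Big).$$
This function has mean zero. It equals $1$ outside a closed periodic set $\Theta$ of density $\delta$, and $|\sigma^{(m)}|\le\Gamma$ for $m\le D+5$. Define
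$$
U(\theta,\tau,a)=\sum_{m=0}^D(-2)^m\sigma^{(m)}(\theta)\Big(P_0^{(m)}(\tau)\frac{a^{2m}}{(2m)!}+P_1^{(m)}(\tau)\frac{a^{2m+1}}{(2m+1)!}\Big)\tag{3.2}
$$
and, for $s>0$,
$$w^{in}=s^{-1/2}\,U\Big(\theta-\frac{\xi^2}{2s},\frac1s,\frac\xi s\Big).$$
Then $\|w^{in}\|_{C^3(\mathbb R\times R)}\le\Gamma$, and
$$w^{in}=\tilde h\qquad\text{where }\theta-\xi^2/(2s)\notin\Theta.\tag{3.3}$$

Expand $U=\sum_ke^{ik\theta}U_k(\tau,a)$. Since $\sigma$ has mean zero, only $k\in\delta^{-10}\mathbb Z\setminus\{0\}$ occur. From (3.2) we have $\partial_a^2U=-2\partial_\theta\partial_\tau U$, and hence
$$
U_k(\tau,a)=\sum_{m=0}^D\frac1{m!}\Big(\frac{i\tau}{2k}\Big)^m\partial_a^{2m}U_k(0,a).\tag{3.4}
$$
Also $|\partial_a^mU_k(0,a)|\le\Gamma|k|^{-5}$ for $|a|\le1$ and all $m$.

*Step 3: an exact wave.* Let $\chi$ be the convolution of the indicator of $\{|a|\le1-\frac32\delta\}$ with $\delta^{-1}\phi(\cdot/\delta)$. It equals $1$ for $|a|\le1-2\delta$ and $0$ for $|a|\ge1-\delta$. For $m\le2N+1$ it satisfies $|\chi^{(m)}|\le(C\delta^{-3})^m$. Thus $F_k=\chi U_k(0,\cdot)$ obeys
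$$|F_k^{(m)}|\le\Gamma|k|^{-5}\delta^{-4m}\qquad(m\le2N+1).\tag{3.5}$$
With the principal square root, set
$$
w^{ex}=\sum_ke^{ik\theta}w_k,\qquad w_k(s,\xi)=\Big(\frac k{2\pi i}\Big)^{1/2}\int e^{ik(a^2s/2-a\xi)}F_k(a)\,da .
$$
This is a real, smooth superposition of plane waves. It satisfies $\Box w^{ex}=0$ and $\|w^{ex}\|_{C^3(\mathbb R^3)}\le\Gamma$. We claim that
$$
|w^{ex}-w^{in}|\le\Gamma\delta^N\ \text{ on }\mathbb R\times R,\qquad |w^{ex}|\le\Gamma\delta^N\ \text{ where }|\xi|\ge|s|+\delta.\tag{3.6}
$$

For $s>0$, completing the square gives
$$
w_k=s^{-1/2}e^{-ik\xi^2/(2s)}\big(e^{i\mu\partial_a^2}F_k\big)(\xi/s),\qquad\mu=\frac1{2ks}.\tag{3.7}
$$
Taylor's formula for the Fourier multiplier $e^{i\mu\partial_a^2}$ gives
$$
\Big\|e^{i\mu\partial_a^2}F_k-\sum_{m<N}\frac{(i\mu)^m}{m!}F_k^{(2m)}\Big\|_\infty\le|\mu|^N\|F_k^{(2N)}\|_{H^1}.
$$
On $R$ we have $|\mu|\le\delta^9$, so by (3.5) the right side is at most $\Gamma|k|^{-5}\delta^N$. On $R$ we also have $|\xi/s|\le1-2\delta$. By (3.4), the finite sum evaluated at $\xi/s$ equals $U_k(1/s,\xi/s)$. Summation over $k$ proves the first bound in (3.6).

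Now let $|\xi|\ge|s|+\delta$ and $\varphi(a)=a^2s/2-a\xi$. On the support of $\chi$ we have $|\varphi'|\ge\delta(1+|s|)$. Both $|1/\varphi'|$ and $|\varphi''/\varphi'|$ are thus at most $1/\delta$, and $\varphi'''=0$. After $N$ integrations by parts, the integral defining $w_k$ is bounded by
$$
2(|k|\delta)^{-N}\big(\delta^{-4}+2N/\delta\big)^N\Gamma|k|^{-5}\le2(2\delta^5)^N\Gamma|k|^{-5}.
$$
This proves the second bound.

Formula (3.7) holds in modulus for $s<0$ as well, with $|s|^{-1/2}$ as prefactor. Hence $|w_k|\le|s|^{-1/2}\|F_k\|_{H^1}$, and
$$|\partial_\theta w^{ex}|\le\Gamma|s|^{-1/2}.\tag{3.8}$$

*Step 4: cutoffs.* Choose smooth functions $\kappa,\kappa_0$ of $(s,\xi)$, with $C^2$ norms at most $C\delta^{-2}$, such that:

- $\kappa=1$ for $|\xi|\le|s|+2\delta$, and $\kappa=0$ for $|\xi|\ge|s|+4\delta$;
- $\kappa_0=1$ where $\operatorname{dist}(\cdot,R^c)\ge2\delta$, and $\kappa_0=0$ where $\operatorname{dist}(\cdot,R^c)\le\delta$.

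Define
$$w=\kappa w^{ex}+\kappa_0(w^{in}-w^{ex}),\qquad\psi=\kappa_0(h-\tilde h).$$
Then (a) holds, (d) follows from (3.8) and the $C^3$ bounds, and the bound on $\psi$ follows from (3.1).

Let $B$ consist of the points with $\eta\le s\le1$ and $|\xi|\le s+4\delta$ at which $\kappa_0\ne1$ or $\theta-\xi^2/(2s)\in\Theta$. We have $\kappa_0=1$ for $\eta\le s\le1-2\delta$ and $|\xi|\le s-5\delta$. Together with (3.3), this gives (b).

Finally,
$$\Box w=\Box\big((\kappa-1)w^{ex}\big)+\Box\big(\kappa_0(w^{in}-w^{ex})\big).$$
Interpolate between (3.6) and the $C^3$ bounds on balls of radius $\delta^{N/3}$. The derivatives up to order two of $w^{ex}$ on $\operatorname{supp}(\kappa-1)$, and of $w^{in}-w^{ex}$ on $\operatorname{supp}\kappa_0$, are then at most $\Gamma\delta^{N/3}$. Therefore $|\Box w|\le\delta^{N/3-CD}\le e^{-1/\delta}$ if $\delta_0$ is small. ∎

## 4. Superposition of beams

Fix $0<\gamma<\frac14$ and an integer $J\ge1/\gamma$ that exceeds a sufficiently large absolute constant. For $j\ge J$ put
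$$\eta_j=j^{-3/5},\qquad\delta_j=j^{-6},\qquad l_j=\prod_{i=J}^{j-1}(1-\eta_i).$$
Let $\Gamma_j$ and $\lambda_j$ be the corresponding quantities of Lemma 3.1. The exponent $3/5$ is chosen so that
$$
\sum_j\eta_j^2<\infty,\qquad\log\frac1{l_j}\sim\frac52j^{2/5},\qquad\log\Gamma_j=O\big(j^{3/10}\log^2j\big).\tag{4.1}
$$
In particular, every positive power of $l_j$ decays faster than any power of $j\Gamma_j$ grows.

### 4.1. The triangles

We define families $\mathcal K_j$, $j\ge J$, of disjoint open triangles in the square $\Sigma=(0,1)^2$ of the $(s,\xi)$-plane. Each $K\in\mathcal K_j$ becomes $\hat K$ in coordinates
$$\tilde s=\pm\frac{s-s_K}{l_j},\qquad\tilde\xi=\frac{\xi-m_K(s)}{\rho_K}.$$
Here $m_K$ is the affine function describing the median through the apex, and $\rho_K$ is half the length of the vertical base. Thus $|K|=l_j\rho_K$. Let $I_K$ be the closed $s$-interval of $K$.

The family $\mathcal K_J$ consists of the two triangles cut from $\Sigma$ by a diagonal. Given $K\in\mathcal K_j$, remove its tip $\{\tilde s\le\eta_j\}$. Divide the rest into $j$ trapezoids of equal area by rays from the apex. Cut each trapezoid along a diagonal. The resulting $2j$ triangles are the *children* of $K$, and all children together form $\mathcal K_{j+1}$. They have length $l_{j+1}$ and half-width $\rho_K/j$ or $\eta_j\rho_K/j$.

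For $K\in\mathcal K_j$ define
$$K^*=\{|\tilde\xi|\le1+2|\tilde s|\},\qquad Z_K=\{0\le\tilde s\le\eta_j,\ |\tilde\xi|\le2\eta_j\}.$$
Let $Z$ be the union of the $Z_K$ over all generations. The set $K^*$ will contain the beam of $K$. Part (b) below says that this beam is hidden in $Z$ once it has passed either end of $K$.

**Lemma 4.1.** *The following hold with an absolute constant $C$.*

(a) *$|Z|\le CJ^{-1/5}$. Almost every point of $\Sigma\setminus Z$ lies in one triangle of each generation.*

(b) *$K^*\cap\{s\in[0,1]\setminus I_K\}\subset Z$ for every $K$.*

(c) *$\#\mathcal K_j\le(2j)^j$. For $K\in\mathcal K_j$ we have $j^{-2j}\le\rho_K\le2^{J-j}l_j$ and $|m_K'|\le C$.*

*Proof.* We have $|Z_K|=4\eta_j^2|K|$, and $Z_K$ contains the tip of $K$. This proves (a).

Work in the coordinates of $K\in\mathcal K_j$. A child $K'$ lies between rays $\tilde\xi=a\tilde s$ and $\tilde\xi=(a+2/j)\tilde s$, with $|a|\le1$. Its median is within $2/j$ of the first ray at $\tilde s=\eta_j$ and at $\tilde s=1$, and its half-width is at most $1/j$. Hence
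$$K'^*\subset\big\{|\tilde\xi|\le|\tilde s|+C(1+|\tilde s|)/j\big\}.\tag{4.2}$$
Since $J$ is large, $2C/j\le\eta_j$. It follows that $K'^*\subset K^*$ and that the part of $K'^*$ over $I_K\setminus I_{K'}$ lies in $Z_K$. Assertion (b) is empty for $j=J$, so it follows by induction.

The bounds on $\#\mathcal K_j$ and $\rho_K$ follow from the subdivision rule. Finally, $|m_{K'}'-m_K'|\le C\rho_K/l_j\le C2^{J-j}$, which is summable. ∎

### 4.2. The corrections

Put $q_K=-\frac12(\xi-m_K(s))^2$. Then $\Box q_K=1$, and $|q_K|\le\rho_K^2$ on $K$. Let $K^-$ be the parent of $K$. For $K\in\mathcal K_J$ we set $m_{K^-}=0$ and $q_{K^-}=-\frac12\xi^2$.

Let $K\in\mathcal K_j$. The function $e=(m_K-m_{K^-})/\rho_K$ is affine in $\tilde s$. It is bounded by $j^2$ on $I_K$, because $K\subset K^-$ and $\rho_{K^-}\le j^2\rho_K$; for $j=J$ the bound is immediate. Therefore
$$q_K-q_{K^-}=\rho_K^2\big(e\tilde\xi+\tfrac12e^2\big)=2j^4\rho_K^2\,h(\tilde s,\tilde\xi),$$
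with $h$ as in Lemma 3.1. Apply that lemma to $h,\eta_j,\delta_j$, and call the results $w,\psi,B$.

Introduce
$$\theta_K=\theta-m_K'\xi+\tfrac12(m_K')^2s,\qquad\tilde\theta=\pm\frac{l_j}{\rho_K^2}\theta_K+\omega_K .$$
The sign is the one in $\tilde s$, and the phase $\omega_K$ will be chosen later. The wave operator has the same form in $(\theta_K,s,\xi-m_K(s))$ as in $(\theta,s,\xi)$. Consequently
$$\Box=\rho_K^{-2}\big(2\partial_{\tilde\theta}\partial_{\tilde s}-\partial_{\tilde\xi}^2\big).$$
Define
$$W_K=2j^4\rho_K^2\,(w+\psi)(\tilde\theta,\tilde s,\tilde\xi),\qquad B_K=\{(\tilde\theta,\tilde s,\tilde\xi)\in B\}.$$

The following three properties hold for any choice of phases. First,
$$
W_K=(q_K-q_{K^-})1_K\qquad\text{on }\big(\mathbb R\times(\Sigma\setminus Z)\big)\setminus B_K.\tag{4.3}
$$
For $\eta_j\le\tilde s\le1$ this is Lemma 3.1(b). For $0\le\tilde s\le\eta_j$, both sides vanish outside $Z_K$. For $s\notin I_K$, both sides vanish by Lemma 4.1(b), since $W_K$ is supported over $K^*$.

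Second, let $V_0=(0,1/\gamma)\times\Sigma$. The period of $B_K$ in $\theta$ is less than one, so
$$|B_K\cap V_0|\le2C_0\delta_j|K|\,|V_0|.\tag{4.4}$$

Third, the terms coming from $\psi$ have disjoint supports within one generation. By Lemma 3.1(c),
$$\sum_{K\in\mathcal K_j}|\Box W_K|\le2j^4\big((2j)^je^{-j^6}+j^{-6}\big)\le3j^{-2}.\tag{4.5}$$

### 4.3. Absorption of the beams

We next cut off the beams outside $V_0$. Let $I=[-2\gamma,1+2\gamma]$. Over $I$, the $(s,\xi)$-supports of all $W_K$ lie within distance $C\gamma$ of $\Sigma$. For $\mathcal K_J$ this follows from Lemma 3.1(a). For later generations it follows from (4.2) with $j=J$ and the nesting of the sets $K^*$. On this neighborhood of $\Sigma$ we have $|\theta_K-\theta|\le C$.

We can therefore fix $\zeta\in C_c^\infty(\mathbb R;[0,1])$ and an absolute constant $C_2$ such that $\zeta(\theta_K)=1$ on $V_0$ for every $K$, and such that over $I$ each $\zeta(\theta_K)W_K$ is supported in
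$$V=(-C_2,\gamma^{-1}+C_2)\times(-C_2\gamma,1+C_2\gamma)^2 .$$

The cutoff in $s$ requires care, because many beams may overlap. We use two classical results.

- *Córdoba's inequality* [15]. For $0<b\le1$, let $\mathcal M_bf(x)$ be the supremum of the means of $|f|$ over all planar $1\times b$ rectangles containing $x$. Then $\|\mathcal M_bf\|_{L^2}\le C(\log(2/b))^{1/2}\|f\|_{L^2}$.
- *Hoeffding's inequality* [16]. If $Y_i$ are independent real random variables with mean zero and $|Y_i|\le a_i$, then $\mathbb P(|\sum Y_i|>r)\le2\exp\big(-r^2/(2\sum a_i^2)\big)$.

In the next lemma, constants may depend on $\gamma$ and $J$, but not on $j$.

**Lemma 4.2.** *For every sufficiently large $j$ there are a subfamily $\mathcal K_j'\subset\mathcal K_j$, phases $\omega_K$, and functions $\zeta_K\in C_c^\infty(\operatorname{int}I;[0,1])$ with $\zeta_K=1$ on $[0,1]$ and $|\zeta_K'|\le C$, such that*
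$$
\sum_{K\in\mathcal K_j\setminus\mathcal K_j'}|K|\le j^{-2},\qquad\Big\|\sum_{K\in\mathcal K_j'}\zeta(\theta_K)\zeta_K'(s)\,\partial_\theta W_K\Big\|_\infty\le j^{-2}.
$$

*Proof.* Write $l=l_j$.

*Step 1: overlap.* Let $b_K$ be the power of two in $[5\rho_K/l,10\rho_K/l)$, and put
$$R_K=\{s\in I,\ |\xi-m_K(s)|\le b_K\}.$$
This tube contains the part of $K^*$ over $I$. Define $\tilde R_K$ in the same way with $3b_K$. We have $|K|\le l^2b_K\le10|K|$. By Lemma 4.1(c), $b_K$ takes at most $Cj^2$ values, and $|\log b_K|\le Cj^2$. For each value $b$ let
$$G_b=l^2\sum_{b_K=b}1_{R_K},\qquad\tilde G_b=l^2\sum_{b_K=b}1_{\tilde R_K}.$$

Each $\tilde R_K$ contains $K$ and lies in a rectangle of fixed length, width $6b$ and comparable area. Let $\mathcal M$ be the maximal operator over such rectangles. Since the triangles are disjoint, for $f\ge0$ we obtain
$$
\int\tilde G_bf\le C\sum_{b_K=b}|K|\inf_K\mathcal Mf\le C\int_\Sigma\mathcal Mf\le Cj\|f\|_{L^2}.
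$$
Thus $\|G_b\|_{L^2}\le\|\tilde G_b\|_{L^2}\le Cj$.

*Step 2: choice of the cutoffs.* Call $s\in I$ *crowded for $K$* if $G_{b_K}(s,\xi)>l^{-1/2}$ at some point $(s,\xi)\in R_K$. Let $N_K$ be the set of such $s$. For $s\in N_K$ we have $\tilde G_{b_K}>l^{-1/2}$ on the whole section of $R_K$ at $s$. Hence
$$
l^{-1/2}\sum_K|K|\,|N_K|\le\sum_b\int G_b\tilde G_b\le Cj^4.
$$
Let $\mathcal K_j'$ consist of those $K$ with $|N_K|\le\gamma/2$. The other triangles have total area at most $Cj^4l^{1/2}$, which is at most $j^{-2}$ for large $j$.

Whether $s$ is crowded can change only where the long sides of two tubes cross. For large $j$ there are at most $e^{j^2}$ such values of $s$. Let $K\in\mathcal K_j'$. Each of $(-2\gamma,-\gamma)$ and $(1+\gamma,1+2\gamma)$ then contains disjoint uncrowded open intervals, each of length at least $e^{-2j^2}$, with total length at least $\gamma/4$. Placing smooth bumps on these intervals and integrating, we obtain $\zeta_K$ as in the statement. Its derivative is supported in these intervals, and $|\zeta_K''|\le Ce^{2j^2}$.

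*Step 3: choice of the phases.* Choose the $\omega_K$ independently and uniformly in $[0,\lambda_j)$. At a fixed point, the variables
$$Y_K=\zeta(\theta_K)\zeta_K'(s)\partial_\theta W_K$$
are independent. They have mean zero, by periodicity. Where $\zeta_K'\neq0$ we have $|\tilde s|\ge\gamma/l$, so Lemma 3.1(d) gives
$$|Y_K|\le Cj^4\Gamma_jl^{3/2}.$$

The variable $Y_K$ vanishes identically unless $(s,\xi)\in R_K$ and $s$ is not crowded for $K$. For each $b$, at most $l^{-5/2}$ triangles meet this condition. By (4.1), the squares of the bounds therefore sum to at most
$$Cj^{10}\Gamma_j^2l^{1/2}\le l^{1/3}$$
for large $j$. Hoeffding's inequality yields
$$
\mathbb P\Big(\Big|\sum Y_K\Big|>\tfrac12j^{-2}\Big)\le2\exp\big(-\tfrac18j^{-4}l^{-1/3}\big).
$$

The function $\sum Y_K$ is supported in $V$. By Lemmas 3.1(d) and 4.1(c) and the bound on $\zeta_K''$, its Lipschitz constant is at most $e^{Cj^2}$ for all phases. It thus suffices to bound it by $\frac12j^{-2}$ on a net of $e^{Cj^2}$ points. Since $l^{-1/3}$ grows faster than any power of $j$, the union bound shows that suitable phases exist. ∎

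### 4.4. Proof of Theorem 2.4

**Proposition 4.3.** *Let $n\ge2$ and $\varepsilon>0$. There are an open box $V\subset\mathbb R^{1+n}$ and $P\in X(V)$ such that $P=0$ and $\Box P=1$ on a set of measure at least $(1-\varepsilon)|V|$.*

*Proof.* First let $n=2$. For the finitely many $j$ not covered by Lemma 4.2, take $\mathcal K_j'=\mathcal K_j$, arbitrary phases, and one fixed cutoff $\zeta_K$ of the same type. Choose $\zeta_0\in C_c^\infty(V)$ equal to $1$ on $V_0$, and put
$$
P_j=-\tfrac12\zeta_0\xi^2+\sum_{i=J}^j\ \sum_{K\in\mathcal K_i'}\zeta(\theta_K)\zeta_K(s)W_K\ \in C_c^\infty(V).
$$

We show that $P_j$ converges in $X(V)$. In the coordinates $(\theta_K,s,\xi-m_K(s))$,
$$
\Box(\zeta\zeta_KW_K)=\zeta\zeta_K\Box W_K+2\zeta\zeta_K'\partial_\theta W_K+2\zeta'\zeta_K\partial_sW_K+2\zeta'\zeta_K'W_K .
$$
Summed over $\mathcal K_j'$, the first two terms contribute at most $5j^{-2}$ for large $j$, by (4.5) and Lemma 4.2. The last two terms, and $W_K$ itself, are bounded by $Cj^4\Gamma_j\rho_K^2/l_j$. Moreover,
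$$\sum_{K\in\mathcal K_j}\rho_K^2\le2^{J-j}\sum_{K\in\mathcal K_j}|K|\le2^{J-j}.$$
For large $j$ it follows that
$$\|P_j-P_{j-1}\|_X\le5j^{-2}+Cj^4\Gamma_j2^{-j}/l_j,$$
which is summable by (4.1). Let $P$ be the limit.

Remove from $V_0$ all the sets $B_K$, and all points lying over $Z$, over a discarded triangle, or over an edge of a triangle. Call the remainder $E$. By Lemmas 4.1(a) and 4.2 and by (4.4),
$$|V\setminus E|\le C\big(\gamma+J^{-1/5}\big)|V|$$
with an absolute constant $C$. This is at most $\varepsilon|V|$ for small $\gamma$.

On $E$ all cutoffs equal one, and the sum telescopes by (4.3):
$$P_j=q_K\qquad\text{on }E\cap(\mathbb R\times K),\quad K\in\mathcal K_j.$$
Both sides are smooth, so their second derivatives agree almost everywhere on this set. Hence $|P_j|\le4^{J-j}$ and $\Box P_j=1$ almost everywhere on $E$. Letting $j\to\infty$ proves the claim for $n=2$.

For $n>2$, multiply $P$ by a function in $C_c^\infty((0,1)^{n-2})$ of the remaining variables that equals one on a sufficiently large open subcube. ∎

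*Proof of Theorem 2.4.* After changing $f$ on a set of measure less than $\varepsilon/4$, we may assume $|f|\le\nu_1$ for some $\nu_1$. Choose $\varepsilon_k>0$ with $(1+|O|)\sum_k\varepsilon_k<\varepsilon/2$. Let $V^k,P^k$ be given by Proposition 4.3 for $\varepsilon_k$, and put
$$\nu_k=\frac{2^{-k}}{1+\|P^k\|_X}\qquad(k\ge2).$$

Consider the functions that are constant on each of finitely many disjoint boxes $x_0+rV^k\subset O$, $r\le1$, and zero elsewhere. For each $k$ they are dense with respect to convergence in measure. We can thus choose such functions $f_k$ successively, with $|f_k|\le\nu_k$, so that
$$|f-f_1-\dots-f_k|\le\nu_{k+1}$$
outside an increasing sequence of sets of measure at most $\varepsilon_1+\dots+\varepsilon_k$.

On each box $x_0+rV^k$ on which $f_k=c$, let $p_k=cr^2P^k((\cdot-x_0)/r)$, and let $p_k=0$ elsewhere. Then $p_k\in X(O)$, and $\|p_k\|_X\le2^{-k}$ for $k\ge2$. Moreover, $p_k=0$ and $\Box p_k=f_k$ outside a set of measure at most $\varepsilon_k|O|$.

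The sum $p=\sum_kp_k$ belongs to $X(O)$. It satisfies $p=0$ and $\Box p=f$ outside a set of measure less than $3\varepsilon/4$. Inner regularity of Lebesgue measure provides the compact set $E$. ∎

## 5. Conclusion

For elliptic equations, convexification of a multi-bang problem is exact as soon as the optimal state differs from the target almost everywhere. For the wave equation with square integrable targets, this criterion is valid precisely in one space dimension. In higher dimensions the convexified problem can have an arbitrarily prescribed optimal control on a set of almost full measure, however large the misfit is required to be. The set constructed here has empty interior, since $\Box\bar p$ vanishes on any open set where $\bar p$ is constant.

The targets in Theorem 2.5 are specially constructed, and we make no claim about typical ones. One integrable time derivative of the target restores the principle, while continuity does not. We do not know whether some Hölder or fractional Sobolev regularity of order below one suffices. Variable coefficients in the principal part of the wave operator are also not treated here.
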